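# The Price of a Common Global State in Large-Scale Multi-Agent Planning

Claude

*Autonomous unpublished manuscript*

***Abstract*—When agents interact only through shared resources and each has limited influence, Lagrangian relaxation finds near-optimal joint plans in polynomial time. We ask what happens when the agents also share a random global state, such as the weather. Our agents are explicitly given finite-horizon MDPs, the global state is an uncontrolled Markov chain, and convex costs are charged on realized consumption. For every choice of such costs, the complexity is governed by one statistical quantity: the worst-case Jensen gap $J(k)$ of an average of at least $k$ independent consumption vectors. On inputs of length $L$, planning for a pool of $k$ agents determines the optimal value within $J(k)$ using $L^{O(k)}$ operations. Our main result is a converse. Under the Exponential Time Hypothesis (ETH), any error below $J(k)/2$ requires time $L^{\Omega(k)}$, once the set of allowed consumption vectors is enlarged by a constant factor. This holds even if the agents are identical and the global state is a fair coin. In particular, under ETH, the optimal running time for small additive error $\varepsilon$ is $L^{\Theta(1/\varepsilon^2)}$ for one resource with a hinge loss, and $L^{\Theta(m/\varepsilon^2)}$ for $m$ such resources when each consumption vector has $\ell_1$-norm at most one.**

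## I. Introduction

Visitors to a theme park compete for the same rides, and they also stand under the same sky. Taxis in a fleet meet the same traffic, and rescue teams face the same aftershocks. In each case one random event moves many agents at once, and its effect does not average out as the population grows.

Gordon et al. [1] showed that large populations are easy to coordinate if the agents' local problems are independent and each agent has limited influence. Their Subgradient Lagrangian Relaxation (SLR) algorithm is nearly optimal and runs in time polynomial in the input size and the inverse tolerance. They remark, without details, that the approach extends to common global states. Such an extension is direct if the possible scenarios can be listed, or if resource limits need only hold on average. We consider the case where the global state evolves over many steps and resources are charged on the path that actually occurs. *How much computation does the common state cost?*

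Our contributions are: (a) a lower bound, under ETH and for arbitrary convex costs, showing that planning for a whole population is as expensive as exact planning for a group just large enough for its average consumption to concentrate; (b) a simple algorithm that matches this bound up to constant factors in the exponent, the error and the influence limit, together with a version of SLR for common states; and (c) the optimal exponent, up to constant factors, for several classes of costs. Under ETH, an influence limit thus gives an approximation scheme, but none whose running time has the form $g(\varepsilon)\,\mathrm{poly}(L)$.

## II. Background: ETH and Sum-Checking

ETH asserts that 3-SAT on $v$ variables has no $2^{\delta_0v}$-time algorithm for some $\delta_0>0$. We use the following consequence [2], [3].

*Fact 1:* Under ETH there is $\delta>0$ such that, for every sufficiently large fixed $\kappa$, no $O(N^{\delta\kappa})$-time algorithm decides whether an $N$-vertex graph has a $\kappa$-clique.

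Indeed, ETH forces exponential time for 3-coloring $v$ vertices [2]. Listing the proper colorings of $\kappa$ blocks of vertices reduces that problem to finding a $\kappa$-clique in a graph with $N\le\kappa3^{\lceil v/\kappa\rceil}$.

The *sum-check protocol* [4] examines a claim that a polynomial $P$ over $\mathbb F_p$ sums to $\alpha$ over $\{0,\dots,b-1\}^\nu$. Suppose $P$ has degree at most $\Delta$ in each variable. In each of $\nu$ rounds, a prover supplies a univariate polynomial $q$ of degree at most $\Delta$. The verifier rejects unless $\sum_{x=0}^{b-1}q(x)=\alpha$. It then draws a uniform *challenge* $x$ from a set $\Omega\subseteq\mathbb F_p$ and replaces $\alpha$ by $q(x)$. The final claim is that $P$, evaluated at the vector of challenges, equals $\alpha$.

A true claim can always be kept true. A false claim is rejected or stays false, except with probability $\nu\Delta/|\Omega|$. The rounds themselves require no memory of earlier challenges.

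## III. Illustrative Domain

Suppose that the morning at a theme park is wet or dry with equal probability, and that the afternoon is always dry. After a wet morning every patron heads for the roller coaster. After a dry morning nobody does, having already ridden it. The coaster can serve half of the patrons.

Given the time and the current weather, the expected afternoon load equals the capacity, so a relaxation indexed by these two quantities sees no congestion. Yet on half of all days, half of the patrons are turned away. The patrons' local states record the weather history, and useful prices must respond to that record.

## IV. Multi-Agent Planning Problem

### A. Factored Structure

The global state $g=(g_1,\dots,g_H)$ is a finite Markov chain that is revealed to everyone step by step and is unaffected by the agents. Each of $n$ agents controls a finite MDP with horizon $H$. Its transitions, utilities and consumption depend on the step, its own state and action, and the current global state. Given these, the agents' transitions are independent.

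There are $R$ convex cost functions $f_r:\mathbb R^m\to\mathbb R$, each charged at one specified step. Let $y_r$ be the agents' average consumption vector at that step, and let $\bar u$ be their average total utility. We seek

$$V^*=\max\ \mathbb E\Big[\bar u-\sum_{r=1}^R f_r(y_r)\Big],$$

where the maximum is over centralized policies that observe the entire past.

The input lists the tables of the chain and of every agent at every step, and has length $L$. The costs and the accuracy are fixed parameters, on which the leading constant of a running time may depend. Our interest is in the exponent of $L$.

### B. Influence Limit

Every consumption vector lies in a convex body $B\subset\mathbb R^m$, so one agent moves $y_r$ by only $O(1/n)$. Define the *Jensen gap*

$$J_B(k)=\sup\ \sum_{r=1}^R\Big[\mathbb E f_r\Big(\frac1M\sum_{i=1}^M X_{r,i}\Big)-f_r\Big(\frac1M\sum_{i=1}^M\mathbb E X_{r,i}\Big)\Big].\tag{1}$$

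The supremum is over all $M\ge k$ and all independent $B$-valued random vectors $X_{r,i}$. The function $J_B$ is nonincreasing. It tends to zero because each $f_r$ is Lipschitz on $B$.

We write $B^+=B+3(B-B)$. If $B$ is symmetric about the origin, then $B^+=7B$.

## V. Planning with Pools

### A. Decoupling

In a *decentralized* policy, each agent uses only the global history, its own history and private randomness. The *relaxed value* of such a policy is

$$\mathbb E\Big[\bar u-\sum_r f_r\big(\mathbb E[y_r\mid g]\big)\Big].$$

Let $\bar V$ be the supremum of the relaxed values.

*Lemma 1:* The true value of a decentralized policy is at least its relaxed value minus $J_B(n)$. Moreover, $\bar V-J_B(n)\le V^*\le\bar V$.

*Proof:* Given $g$, the agents of a decentralized policy are independent. Eq. 1 therefore gives the first claim and the lower bound on $V^*$.

Now take any centralized policy. Let each agent privately simulate the other $n-1$ agents along the observed global path, and take the action prescribed for itself. This policy is decentralized, and it preserves the conditional law of each agent's trajectory given $g$. By Jensen's inequality, its relaxed value is at least the value of the centralized policy. ■

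### B. Pool Algorithm

A *pool* has $k$ seats. Each seat holds an independent copy of an agent whose identity is drawn uniformly from $\{1,\dots,n\}$. The pool is controlled centrally, and its objective uses averages over the $k$ seats. Let $W_k$ be its optimal value.

A pool policy can be executed by the real population as follows. Each real agent takes a uniformly random seat. It fills the other seats with fictitious agents of independent uniform identities, simulates them privately, and acts as the pool policy directs.

*Lemma 2:* A pool policy of value $W$ yields in this way a decentralized policy of relaxed value at least $W$. Also, $W_k\ge\bar V-J_B(k)$.

*Proof:* Given $g$, a uniformly chosen real agent has the same law as the occupant of a uniformly chosen seat. Thus expected utilities agree, and $\mathbb E[y_r\mid g]$ is the conditional mean of the pool's average consumption. Jensen's inequality gives the first claim.

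For the second, let each occupant follow the part of a decentralized policy that belongs to its identity. Given $g$, the $k$ consumption vectors for cost $r$ are independent with mean $\mathbb E[y_r\mid g]$. Apply Eq. 1. ■

*Theorem 1:* With $L^{O(k)}$ arithmetic operations and cost evaluations, one can estimate $V^*$ within $J_B(k)$ and find a policy of value at least $V^*-2J_B(k)$.

*Proof:* If $n\le k$, solve the joint MDP exactly. Otherwise solve the pool, which is an MDP of size $L^{O(k)}$. Lemmas 1 and 2 give

$$V^*-J_B(k)\le W_k\le\bar V\le V^*+J_B(n).$$

They also show that executing the optimal pool policy earns at least $W_k-J_B(n)$. Finally, $J_B(n)\le J_B(k)$. ■

### C. SLR with a Common State

For the costs considered in [1], a good pool can be built from prices and single-agent planning. Let $B=[-1,1]^m$, and suppose that the total cost is a sum of convex piecewise linear functions $\psi_j$, each of one coordinate at one step. Let the slopes of $\psi_j$ span an interval $I_j$ of length $K_j$. Put $K=\sum_jK_j$ and $\phi_j(\lambda)=\max_{|z|\le1}(\lambda z-\psi_j(z))$.

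We fill the seats in order, starting from any prices $\lambda_j^1\in I_j$. Occupant $\nu$ maximizes its expected utility minus its payments at prices $\lambda^\nu$. If its realized consumption is $\ell^\nu$, the next occupant faces

$$\lambda_j^{\nu+1}=\Pi_{I_j}\Big(\lambda_j^\nu+\frac{K_j}{2\sqrt k}\,(\ell_j^\nu-z_j^\nu)\Big),$$

where $z_j^\nu$ attains $\phi_j(\lambda_j^\nu)$ and $\Pi$ denotes projection.

These prices are random. At each step they are functions of the global state and of the identities and local states of the earlier occupants. Together these form an uncontrolled Markov chain, which occupant $\nu$ treats as its global state. So each iteration is a single-agent planning problem, but each adds one local state to the global state.

*Proposition 1:* This pool has value at least $\bar V-2K/\sqrt k$.

*Proof:* For $|y|\le1$ we have $-\psi_j(y)=\min_{\lambda\in I_j}(\phi_j(\lambda)-\lambda y)$. Given $g$, the prices $\lambda^\nu$ are independent of an agent that follows a decentralized policy. Occupant $\nu$ does at least as well as such an agent, so its utility $u^\nu$ satisfies

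$$\bar V\le\mathbb E\Big[u^\nu+\sum_j\big(\phi_j(\lambda_j^\nu)-\lambda_j^\nu\ell_j^\nu\big)\Big].$$

The price update is online subgradient descent with subgradients bounded by 2, so its regret for resource $j$ is at most $2K_j\sqrt k$ [5]. Hence, on every sample path,

$$\frac1k\sum_\nu\big(\phi_j(\lambda_j^\nu)-\lambda_j^\nu\ell_j^\nu\big)\le-\psi_j\Big(\frac1k\sum_\nu\ell_j^\nu\Big)+\frac{2K_j}{\sqrt k}.$$

Average the first inequality over $\nu$ and substitute. ■

## VI. Theoretical Results

Both methods above take time exponential in the pool size. We now show that this cannot be avoided.

*Theorem 2:* Assume ETH. There are absolute constants $c>0$ and $k_0$ with the following property. Fix any convex costs $f_1,\dots,f_R$, any convex body $B$, any $k\ge k_0$ and any $0<\varepsilon<J_B(k)/2$. Then no algorithm running in time $O(L^{ck})$ estimates $V^*$ within $\varepsilon$ on all instances with these costs and with consumption in $B^+$.

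This remains true if the global state is a sequence of independent fair coin tosses, the agents are identical, all utilities are zero, and $n$ is any sufficiently large constant.

The obstacle is that a large population behaves convexly. We cannot make the agents agree on a candidate clique, because they may split among many candidates. What they do share is the sequence of coins. We therefore use the coins as challenges in a protocol that *counts* cliques, with an agent's policy acting as the prover and its local state as the verifier.

The challenges occupy $\Theta(k\log N)$ bits, but one agent may hold only $O(\log N)$ bits. So half of the agents act as *recorders*, each keeping one symbol of an error-correcting encoding of the challenges. The other half act as *verifiers*, each ending with a claim about one symbol.

The analysis has two parts. Lemma 3 shows that verifiers can match the recorders if a certain statement is true, and usually fail if it is false. Lemma 4 converts that failure into the entire Jensen gap.

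### A. Parameters

Choose $M\ge k$ and vectors $X_{r,i}$ for which the sum in Eq. 1 has a value $\Gamma>2\varepsilon$. By continuity, we may assume that each $X_{r,i}$ takes finitely many rational values with dyadic probabilities. Fix $n$ with

$$J_{B^+}(n)<\Gamma-2\varepsilon,\tag{2}$$

and let $\kappa=\lfloor M/4\rfloor$. All of these are constants. Asymptotic notation below refers to $N\to\infty$.

Given a graph on $N$ vertices, put

$$\Lambda=\log_2N,\qquad b=\lceil\Lambda^{1/3}\rceil,\qquad D=\lceil\log_bN\rceil,$$

and take a prime $p\in(\Lambda^2,2\Lambda^2]$. For large $N$ we have $p>\max(M,b)$ and

$$p^D\le b^{7D}\le(bN)^7\le N^8.\tag{3}$$

Challenges are drawn with the common coins from $\Omega=\{0,\dots,2^{\lfloor\log_2p\rfloor}-1\}$. Note that $bD/|\Omega|=o(1)$.

Label the vertices by distinct strings in $\{0,\dots,b-1\}^D$, and treat unused strings as isolated vertices. Let $A:\mathbb F_p^D\times\mathbb F_p^D\to\mathbb F_p$ be the polynomial, of degree below $b$ in each variable, that interpolates the adjacency matrix. If $T$ is the number of ordered $\kappa$-cliques, then

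$$T\equiv\sum_{a_1,\dots,a_\kappa\in\{0,\dots,b-1\}^D}\ \prod_{i<j}A(a_i,a_j)\pmod p.\tag{4}$$

### B. Verifiers and Recorders

An initial chance move makes each agent a verifier with probability $1/2$. Otherwise it becomes a recorder with a uniform index $z\in\{1,\dots,M\}$.

A verifier passes through three phases, in which its actions are the prover's messages. If a test fails, it *rejects* and makes no report.

**Phase 1.** Run sum-check on the claim that the sum in Eq. 4 is zero. There are $\kappa D$ rounds, with degree bound $\kappa b$. The challenges form vectors $x_1,\dots,x_\kappa\in\mathbb F_p^D$, which the verifier does not store.

Let $\alpha$ be the final claim. The agent now supplies values $\alpha_{ij}$ for $i<j$, purportedly $A(x_i,x_j)$. The verifier tests that their product is $\alpha$.

**Phase 2.** Set the checksums $c_1,\dots,c_\kappa$ to zero. For $d=1,\dots,D$:

1. The agent supplies a vector $\rho\in\mathbb F_p^\kappa$, purportedly $(x_{1,d},\dots,x_{\kappa,d})$. For each $i<j$ it also supplies a bivariate polynomial $q_{ij}$ of degree below $b$ in each variable.
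2. The verifier tests that $q_{ij}(\rho_i,\rho_j)=\alpha_{ij}$ for all $i<j$.
3. Three new challenges $w_d,w'_d,\beta_d$ are drawn and stored.
4. The verifier sets $\alpha_{ij}\leftarrow q_{ij}(w_d,w'_d)$ and $c_i\leftarrow c_i+\beta_d\rho_i$.

After round $D$, the verifier tests that $\alpha_{ij}=A(w,w')$ for all $i<j$.

**Phase 3.** A private chance move draws $z$ uniformly from $\{1,\dots,M\}$. The agent supplies $v\in\mathbb F_p^D$, and the verifier tests that

$$\langle\beta,v\rangle=\sum_{i=1}^\kappa z^{i-1}c_i.$$

If so, it *reports* $(z,v)$.

A recorder makes no decisions. During Phase 1 it accumulates

$$C_z=\sum_{i=1}^\kappa z^{i-1}x_i\in\mathbb F_p^D,$$

and it reports $(z,C_z)$. We call a report *correct* if it has this form.

*Lemma 3:* If $p$ divides $T$, some policy makes the verifier report $(z,C_z)$, with $z$ uniform, for every outcome of the common coins. If $p$ does not divide $T$ and $N$ is large, then under every policy the verifier makes a correct report with probability at most $1/4$.

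*Proof:* For $0\le d\le D$, let $A_{ij}^d$ be obtained from $A(x_i,x_j)$ by replacing the first $d$ coordinates of $x_i$ and $x_j$ with those of $w$ and $w'$. Thus $A_{ij}^0=A(x_i,x_j)$ and $A_{ij}^D=A(w,w')$. For $d\ge1$, define

$$Q_{ij}^d(X,Y)=A\big((w_{<d},X,x_{i,>d}),\ (w'_{<d},Y,x_{j,>d})\big).$$

This polynomial is determined before round $d$, and it satisfies

$$Q_{ij}^d(x_{i,d},x_{j,d})=A_{ij}^{d-1},\qquad Q_{ij}^d(w_d,w'_d)=A_{ij}^d.$$

Suppose $p\mid T$. A policy may use the whole global history, so the agent can play Phase 1 truthfully. It can then supply the true $\rho$ and $q_{ij}=Q_{ij}^d$ in Phase 2, and $v=C_z$ in Phase 3. Every test passes.

Suppose $p\nmid T$. Say that the verifier is *exposed* after round $d$ if it has rejected, or some $\alpha_{ij}\ne A_{ij}^d$, or some $c_i\ne\sum_{d'\le d}\beta_{d'}x_{i,d'}$. By the soundness of sum-check, it is exposed at $d=0$ except with probability $\kappa^2bD/|\Omega|$. Consider an exposed verifier that passes the test in round $d$. There are two cases.

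- *The checksums are already wrong, or $\rho$ is false.* The new error in the checksum vector is the old error plus $\beta_d(\rho-x_{\cdot,d})$. This vanishes for at most one value of $\beta_d$.
- *The checksums are right and $\rho$ is true.* Then some $\alpha_{ij}$ is wrong, so passing the test forces $q_{ij}\ne Q_{ij}^d$. These polynomials agree at $(w_d,w'_d)$ with probability at most $2b/|\Omega|$, by the Schwartz–Zippel lemma.

Hence the verifier is exposed after round $D$ with probability $1-o(1)$. The last test of Phase 2 catches any wrong $\alpha_{ij}$. An exposed verifier that enters Phase 3 therefore has $c_i\ne\langle\beta,x_i\rangle$ for some $i$.

For such a verifier, $v=C_z$ passes the final test only if

$$\sum_{i=1}^\kappa z^{i-1}\big(c_i-\langle\beta,x_i\rangle\big)=0.$$

This nonzero polynomial in $z$ has at most $\kappa-1$ roots. The probability of a correct report is thus at most $(\kappa-1)/M+o(1)$, which is at most $1/4$ for large $N$. ■

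### C. From Reports to Resource Costs

The agents make no further decisions. The common coins first draw a shift $\theta$ modulo $M$, giving each residue probability at least $0.9/M$. A constant number of tosses suffices. Indices are read modulo $M$ from now on.

For each cost $r$ in turn, the coins run through all $Mp^D$ possible reports $o=(z,v)$. For each they draw an independent vector $Y_{r,o}$ with the law of $X_{r,z+\theta}-\mathbb EX_{r,z+\theta}$. An agent retains only the vector drawn for its own report.

Then $f_r$ is charged. With $\bar y_r=\frac1M\sum_i\mathbb EX_{r,i}$, the consumption is:

- $\bar y_r+3Y_{r,o}$ for a recorder with report $o$;
- $\bar y_r-3Y_{r,o}$ for a verifier with report $o$;
- $\bar y_r$ for a verifier that rejected.

All of these vectors lie in $B^+$. Put $V_0=-\sum_rf_r(\bar y_r)$.

*Lemma 4:* If $p\mid T$, then $\bar V\ge V_0$. If $p\nmid T$ and $N$ is large, then $\bar V\le V_0-\Gamma$.

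*Proof:* Fix a decentralized policy, and let $\xi$ denote the common coins tossed before $\theta$. Let $P_\xi(o)$ be the conditional probability that a verifier reports $o$, averaged over the $n$ agents. Then

$$\mathbb E[y_r\mid g]=\bar y_r+\frac32\Big(\frac1M\sum_zY_{r,(z,C_z)}-\sum_oP_\xi(o)\,Y_{r,o}\Big).\tag{5}$$

If $p\mid T$, the policy of Lemma 3 makes the two sums cancel. This proves the first claim.

Now let $p\nmid T$, and set $\pi_z=1/M-P_\xi(z,C_z)$. Each $\pi_z$ is nonnegative because the verifier's index is drawn uniformly. By Lemma 3, $\mathbb E\sum_z\pi_z\ge3/4$.

For $t\in\mathbb R^M$ define

$$\Phi_r(t)=\mathbb E f_r\Big(\bar y_r+\sum_it_i\,(X_{r,i}-\mathbb EX_{r,i})\Big).$$

This function is convex. By Jensen's inequality it is minimized in each coordinate at $t_i=0$, so it is nondecreasing in each coordinate on the nonnegative orthant.

Given $\xi$ and $\theta$, the vectors $Y_{r,o}$ are independent and centered. Averaging out those attached to incorrect reports in Eq. 5 can only lower the expected cost. Therefore

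$$\mathbb E f_r\big(\mathbb E[y_r\mid g]\big)\ \ge\ \mathbb E\,\Phi_r(t)\ \ge\ \Phi_r(\mathbb Et),\qquad\text{where } t_i=\tfrac32\,\pi_{i-\theta}.$$

Since $\theta$ is independent of $\xi$, every $i$ satisfies

$$\mathbb Et_i\ge\frac32\cdot\frac{0.9}{M}\cdot\frac34>\frac1M.$$

By monotonicity, the expected cost is at least

$$\Phi_r(1/M,\dots,1/M)=\mathbb Ef_r\Big(\frac1M\sum_iX_{r,i}\Big).$$

Summing over $r$ proves the second claim. ■

### D. Completing the Reduction

*Proof of Theorem 2:* We first bound the size of the instance. A local state contains at most four vectors from $\mathbb F_p^D$, together with $O(\kappa^2b^2\log p)=o(\log N)$ further bits. An action consists of at most one such vector and $o(\log N)$ bits. The horizon is $O(p^D)+N^{o(1)}$, and $A$ can be tabulated by interpolation.

By Eq. 3, for large $N$ the instance has length at most $N^a$ and can be built in time $N^a$. Here $a$ is an *absolute* constant: the costs, $M$ and $n$ affect only how large $N$ must be.

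By Lemmas 1 and 4,

$$p\mid T\ \Rightarrow\ V^*\ge V_0-J_{B^+}(n),\qquad\qquad p\nmid T\ \Rightarrow\ V^*\le V_0-\Gamma.$$

By Eq. 2, comparing an $\varepsilon$-accurate estimate with a fixed rational threshold decides whether $p\mid T$.

If $T\ne0$, then $T\le N^\kappa$ has at most $\kappa\Lambda$ prime factors. The interval $(\Lambda^2,2\Lambda^2]$ contains $\Omega(\Lambda^2/\log\Lambda)$ primes, which is more than this for large $N$. Trying all of them therefore decides whether the graph has a $\kappa$-clique.

An $O(L^{ck})$-time estimator would make the total time $O(\Lambda^2(N^a+N^{ack}))$. Take $c=\delta/(10a)$, with $\delta$ from Fact 1. For large $k_0$ we have $\kappa\ge k/5$, and the total is $O(N^{\delta\kappa})$. This contradicts Fact 1. ■

The theorem concerns estimation of the value. If the costs can be evaluated efficiently, simulating an $\varepsilon$-optimal policy also separates the two cases. Under the randomized version of ETH, the same bound therefore applies to the time needed to find and execute such a policy.

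## VII. Results for Specific Costs

For a given class of instances, let $e(\varepsilon)$ be the infimum of the exponents $a$ for which $V^*$ can be estimated within $\varepsilon$ in time $O(L^a)$. In the classes below, a single cost is charged at one step, and the enlargement of $B$ disappears from the result.

*Corollary 1:* Assume ETH. Consider one resource with consumption in $[0,1]$. Let its cost $f$ be convex, computable in polynomial time and not affine. Suppose that, for some $\gamma\in(0,1/2)$, it is affine on $(-\infty,\gamma]$ and on $[1-\gamma,\infty)$. Define

$$\omega(s)=\max_y\ \big[f(y+s)+f(y-s)-2f(y)\big],$$

and let $\sigma(\varepsilon)>0$ solve $\omega(\sigma)=\varepsilon$. Then $e(\varepsilon)=\Theta(\sigma(\varepsilon)^{-2})$ as $\varepsilon\to0$.

In particular, $e(\varepsilon)=\Theta(\varepsilon^{-2})$ if $f$ is piecewise linear, and $e(\varepsilon)=\Theta(\varepsilon^{-1})$ if $f'$ is Lipschitz.

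*Proof:* The function $\omega$ is convex, vanishes at zero and is positive elsewhere. Thus $\omega(\lambda s)\le\lambda\omega(s)$ for $0\le\lambda\le1$. A second difference of step $js$, for an integer $j$, is a sum of $j^2$ second differences of step $s$. Thus also $\omega(\lambda s)\le(1+\lambda)^2\omega(s)$ for all $\lambda\ge0$.

For the upper bound, let $y+Y$ be an average of at least $k$ independent $[0,1]$-valued variables, with $\mathbb EY=0$. Since $\mathbb Ef(y-Y)\ge f(y)$ and $\mathbb EY^2\le1/(4k)$,

$$\mathbb Ef(y+Y)-f(y)\le\mathbb E\,\omega(|Y|)\le\mathbb E\big(1+\sqrt k\,|Y|\big)^2\,\omega(k^{-1/2})\le\tfrac94\,\omega(k^{-1/2}).$$

For $k=\lceil9\sigma^{-2}\rceil$ this is at most $3\varepsilon/4$. Apply Theorem 1, using the remaining $\varepsilon/4$ for numerical error.

For the lower bound, put $\eta=\gamma/14$ and $s=\eta/(2\sqrt k)$. Let $y$ attain $\omega(s)$. Then $y\in[\gamma/2,1-\gamma/2]$, so $B=[y-\eta,y+\eta]$ satisfies $B^+\subseteq[0,1]$.

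Take $k$ independent variables uniform on $\{y-\eta,y+\eta\}$. By the Paley–Zygmund inequality, their average differs from $y$ by at least $s$ with probability at least $3/16$. By symmetry, $J_B(k)\ge\frac3{32}\omega(s)$. The choice $k=\lfloor(\eta/(64\sigma))^2\rfloor$ gives $s\ge32\sigma$, and hence $J_B(k)\ge3\varepsilon$. Apply Theorem 2.

The two special cases follow from $\omega(s)=\Theta(s)$ and $\omega(s)=\Theta(s^2)$, respectively. ■

*Corollary 2:* Assume ETH. Consider $m$ resources with total hinge loss $f(y)=\sum_j\max(0,y_j)$ and consumption vectors in the $\ell_1$ unit ball. Negative entries represent production. For all $\varepsilon$ below an absolute constant, $e(\varepsilon)=\Theta(m/\varepsilon^2)$, with absolute implied constants.

*Proof:* For an average of at least $k$ independent vectors from the ball, the coordinate variances sum to at most $1/k$. By the Cauchy–Schwarz inequality, the Jensen gap is at most $\sqrt{m/k}$. Theorem 1 gives the upper bound.

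For the lower bound, let $B$ be one seventh of the ball, so that $B^+$ is the ball. Take $k=ms$ vectors, of which $s$ are uniform on $\{\pm\frac17\mathbf e_j\}$ for each coordinate $j$. By Khintchine's inequality,

$$J_B(k)\ge\frac{m\sqrt{s/3}}{14k}=\frac1{14\sqrt{3s}}.$$

This exceeds $2\varepsilon$ for a suitable integer $s=\Theta(\varepsilon^{-2})$. Apply Theorem 2. ■

## VIII. Related Work

Brown and Zhang [6] study projects that share resources and an exogenous Markov signal. They develop Lagrangian and dynamic fluid relaxations, along with asymptotically optimal policies. Such results bound the loss from passing to a large-population limit, whereas ours concern the time needed to solve that limit. Comparisons between centralized and decentralized control through Jensen's inequality, as in Lemma 1, appear in Séguret et al. [7].

The closest algorithm to Theorem 1 is that of Anand, Karmarkar and Qu [8]. They solve a subsystem of $k$ sampled agents and obtain error $\tilde O(1/\sqrt k)$ in a discounted model with a controlled global agent and additive rewards. Replacing a mixture by a small sample goes back to Maurey [9], and we claim no novelty for that idea. The role of Theorem 1 is to express the error by a quantity that Theorem 2 can match.

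Zhang and Jaillet [10] and Cetin, Chen and Goldberg [11] give methods for multistage convex and packing problems. Under their normalizations, an error of $\varepsilon$ per stage costs $\exp(\mathrm{poly}(1/\varepsilon))$ times a polynomial of fixed degree. Theorem 2 shows that, under ETH, an influence limit alone cannot give a bound of that form. Complexity-theoretic hardness results for restless bandits [12] and stochastic programming [13] concern exact or high-accuracy solutions. We know of no earlier published result that determines the exponent at fixed accuracy for the present problem, even for a hinge loss.

Our protocol borrows from interactive proofs. Sum-checking is due to Lund et al. [4], and Goldreich and Rothblum [14] give direct interactive proofs for counting cliques. Small-memory verifiers that revisit their coins appear in Shamir [15], and verifiers that retain one symbol of an encoded stream appear in Cormode, Thaler and Yi [16]. Phase 3 resembles the Reed–Solomon consistency test of Ligero [17]. Condon et al. [18] used probabilistic verification to prove that stochastic optimization problems are hard to approximate. The new steps here are to distribute the verifier's memory across a population, with a number of code symbols linear in the clique size, and to recover the Jensen gap of an arbitrary convex cost from disagreements about those symbols.
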